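# Sharp Step Sizes for the Stationarity of SPSA on High-Dimensional Quadratics of Bounded Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood that can only be simulated may be maximized by running simultaneous perturbation stochastic approximation (SPSA) with a constant step size $s$ and averaging the iterates. This requires the iterates to have a stationary law. For a quadratic objective with $d\times d$ positive definite Hessian $B$, Chang (2007) proved stationarity for $s<2/\lambda_1(B)$, and mean-square analysis can give a much longer interval. Neither tells us where stationarity is lost.

We study this question as $d\to\infty$, for Bernoulli or spherical directions and i.i.d. noise. For fixed $r\ge1$, the longest interval $(0,s_d(r))$ of step sizes that gives stationarity for every $B$ with $\lambda_1(B)\le1$ and $\operatorname{tr}B\le r$ satisfies
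$$s_d(r)=d\Big(\eta_r+\frac{\kappa_r+o(1)}{\log d}\Big).$$
We identify both constants, and $\kappa_r>0$. The second term is invisible to mean-square analysis.

The result follows from a criterion for individual Hessians with a fixed number of large eigenvalues, which compares a logarithmic mean of two spectral quantities with a constant. The criterion is sharp when the other eigenvalues are at most $d^{-1+o(1)}$, under two further conditions for Bernoulli directions.

## 1 Introduction

In a generalized linear mixed model, the marginal likelihood is an integral that is easier to simulate than to compute. Chang (2007) proposed to optimize it with the SPSA algorithm of Spall (1992), holding the step size fixed. The resulting stationary SPSA (SSPSA) sequence fluctuates around the optimum, which is estimated by the sample mean.

For a quadratic objective, SSPSA is a random coefficient autoregression, and it is stationary exactly when its top Lyapunov exponent (TLE) is negative. Chang's main result, his Theorem 3, shows that this happens when $s<2/\lambda_1$, where $\lambda_1\ge\dots\ge\lambda_d>0$ are the eigenvalues of the Hessian $B$.

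We find the best condition of this kind that also uses the trace, up to and including its second-order term as $d\to\infty$. We treat the two direction laws considered by Chang. In the simplest case, for each $\kappa<\kappa_1$ and all large $d$, SSPSA is stationary for **every** positive definite $B$ as soon as
$$s\le\frac{d}{\operatorname{tr}B}\Big(\frac23+\frac{\kappa}{\log d}\Big),\tag{1.1}$$
and this is false for each $\kappa>\kappa_1$. Here
$$\kappa_1=\frac{E[W\log W]}{2}\,\min_{t>0}\frac{(t+8)\log t}{t-1},\qquad W=\big(1-\tfrac23\xi^2\big)^2,\quad \xi\sim N(0,1).$$
Numerically, $\kappa_1\approx2.2$. Unlike Chang's theorem, our main results are asymptotic in $d$.

Section 2 reviews the known conditions. Section 3 proves the criterion for individual Hessians (Theorems 2 and 3), derives the sharp step size (Theorem 4), and treats moments and ergodicity. Section 4 lists open questions. Facts about the random directions and matrices are collected in two appendices.

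## 2 A Review of Step Size Conditions

### 2.1 Mean-Square Conditions

Put $\eta=s/d$ and $\phi(t)=t/(1-t)$. For Gaussian directions, the exact condition for mean-square stability is
$$\eta\lambda_1<1\quad\text{and}\quad \Phi:=\sum_{i=1}^d\phi(\eta\lambda_i)<2.\tag{2.1}$$
Horowitz and Senne (1981) and Feuer and Weinstein (1985) found it for the least-mean-squares filter; see also Valeyre (2026). Song et al. (2026) obtained it for two-point zeroth-order descent, and also treat momentum and other direction laws. Theirs is the closest earlier work.

Condition (2.1) suffices for the stationarity of SSPSA (Proposition 1). It gives the leading constant $2/3$ in (1.1). It does not show that this constant is optimal for stationarity, and it cannot give any $\kappa>0$ (Remark 2).

### 2.2 Almost Sure Conditions

Nascimento and Sayed (2000) showed that adaptive filters can converge almost surely while diverging in mean square. Gürbüzbalaban, Şimşekli and Zhu (2021) and Damek and Mentemeier (2024) studied the associated heavy tails. Their formulas for the TLE require rotation invariance, which here would force $B$ to be a multiple of the identity.

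We borrow several tools. The tilted kernel in Section 3.3 goes back to Kesten (1973); see also Guivarc'h and Le Page (2016). Correcting a test function by the solution of a Poisson equation is standard (Kushner, 1984). Logarithmic corrections at a critical moment also occur for the weakly coupled $2\times2$ matrices of Derrida and Hilhorst (1983); see Havret (2018). We know of no earlier version of Theorems 2–4.

## 3 Stationary SPSA Beyond the Mean-Square Range

### 3.1 Motivating Example

This subsection is heuristic and is not used in the proofs. Let $B$ have one eigenvalue near $1$, the *head*, and $d-1$ equal eigenvalues with sum of order $1/\log d$, the *bulk*. Take $\eta$ near $2/3$.

At each step the squared head coordinate is multiplied by approximately $W=(1-\frac23\xi^2)^2$. Since $EW=1$, the head is usually small, and its second moment comes from rare bursts. The bulk starts these bursts and is in turn fed by them.

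Mean-square analysis counts bursts of all sizes. The TLE only feels a burst in full until it reaches the size of the bulk. This takes growth by a factor of about $d$, hence order $\log d$ steps. An excess $\Phi-2$ of order $1/\log d$ should therefore be tolerable.

### 3.2 SSPSA with Quadratic Objective Function

Let $X_t$ be the iterate minus the optimum. After centering, equation (4.8) of Chang (2007) reads
$$X_{t+1}=A_tX_t+\rho_t\epsilon_t,\qquad A_t=I-s\rho_t\rho_t^\top B=I-\eta z_tz_t^\top B,\tag{3.1}$$
where $z_t=\sqrt d\,\rho_t$. The $z_t$ are i.i.d. and uniform either on $\{-1,1\}^d$ (*Bernoulli directions*) or on the sphere of radius $\sqrt d$ (*spherical directions*). The $\epsilon_t$ are i.i.d., independent of the directions, with mean zero and finite positive variance.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_n$ for the $L^n$ norm of a random variable. Put $D_t=A_{t-1}\cdots A_0$. The TLE is $\gamma=\lim_t t^{-1}E\log\|D_t\|$. We call SSPSA *stationary* if (3.1) has a nonanticipative strictly stationary solution.

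**Theorem 1** (Bougerol and Picard, 1992, Theorem 2.5). *Let $(A_t,C_t)$ be i.i.d. with $E\log^+\|A_0\|$ and $E\log^+|C_0|$ finite. Suppose no proper affine subspace is almost surely mapped into itself by $x\mapsto A_0x+C_0$. Then $X_{t+1}=A_tX_t+C_t$ has a nonanticipative strictly stationary solution if and only if $\gamma<0$.*

This applies to (3.1). Since $\epsilon_0$ is nondegenerate, an invariant affine subspace must be parallel to almost every $\rho_0$, so it is $\mathbb R^d$.

We call SSPSA *$p$-contracting* if $E\|D_t\|^p\to0$. By submultiplicativity the decay is then geometric. By Jensen's inequality, $\gamma<0$ and SSPSA is $p'$-contracting for $0<p'<p$. To prove $p$-contraction it suffices to show that $\sum_tE|BD_tx|^p<\infty$ for every $x$.

For $x\in\mathbb R^d$ put $g=Bx$. A superscript $+$ denotes the value of a function of $x$ at $x^+=Ax=x-\eta z(z^\top g)$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $B$ and assume $\eta\lambda_1<1$. For $J\subset\{1,\dots,d\}$ define
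$$Q_J=\sum_{i\in J}\frac{\lambda_iv_iv_i^\top}{1-\eta\lambda_i},\qquad N_J=x^\top Q_Jx,\qquad G_J=\sum_{i\in J}(v_i^\top g)^2,\qquad \Phi_J=\eta\operatorname{tr}Q_J.$$
Write $Q=Q_{\{1,\dots,d\}}$. Let $\Xi\ge0$ be the fourth-moment correction defined in (A2) of Appendix A. The next identity is the computation behind (2.1).

**Proposition 1.** $\;EN_J^+-N_J=\eta\big(\Phi_J|g|^2-2G_J\big)-\eta^2\,\Xi(Q_J,g)$. *In particular, (2.1) implies that SSPSA is $2$-contracting.*

*Proof.* We have
$$N_J^+-N_J=-2\eta(z^\top g)(z^\top Q_Jx)+\eta^2(z^\top g)^2z^\top Q_Jz.\tag{3.2}$$
Take expectations with (A2), and use $g^\top Q_Jx-\eta g^\top Q_Jg=G_J$. Under (2.1), summing the identity for $Q$ along a trajectory gives $\eta(2-\Phi)\sum_tE|BD_tx|^2\le x^\top Qx$. ∎

### 3.3 Head and Bulk

From now on $B$ and $\eta$ depend on $d$, and $L=\log d$. Fix $k\ge1$ and put
$$T=\sum_{i>k}\phi(\eta\lambda_i),\qquad m_d=L(\Phi-2),\qquad b_d=LT.$$
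Thus $m_d$ measures the excess over the mean-square limit, and $b_d$ measures the weight of the bulk.

**Condition H.** As $d\to\infty$, possibly along a subsequence, $\operatorname{tr}B$ is bounded, and
$$\lambda_i\to\lambda_i^*>0\ \ (i\le k),\qquad \eta\to\eta_*\in(0,1/\lambda_1^*),\qquad m_d\to m\in(-\infty,\infty],\qquad b_d\to b\in[0,\infty].$$

The letters $c,C$ denote positive constants independent of $d$ and $x$. Estimates are asserted for large $d$.

If $m$ and $b$ are finite, then $\sum_{i\le k}\phi(\eta_*\lambda_i^*)=2$. In that case $\eta_*$ is determined by $\Lambda=\operatorname{diag}(\lambda_1^*,\dots,\lambda_k^*)$, and we attach a constant to $\Lambda$ as follows.

Let $\xi\sim N(0,I_k)$. For $y\in\mathbb R^k\setminus\{0\}$ put
$$A_*=I-\eta_*\xi\xi^\top\Lambda,\qquad Y_*(y)=\sum_{i\le k}\frac{\lambda_i^*y_i^2}{1-\eta_*\lambda_i^*},\qquad W_y=\frac{Y_*(A_*y)}{Y_*(y)}.$$
For Gaussian vectors (A2) holds with $\Xi=0$, so the computation in Proposition 1 gives $EW_y=1$. Identify functions on the ellipsoid $\{Y_*=1\}$ with functions homogeneous of degree zero. Then $P\varphi(y)=E[W_y\,\varphi(A_*y)]$ defines a Markov kernel on the ellipsoid. Set
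$$\mu(y)=E[W_y\log W_y],\qquad \sigma(y)=\eta_*|\Lambda y|^2/Y_*(y).$$

**Proposition 2.** *The kernel $P$ has a unique invariant probability $\pi$, and*
$$\nu=\nu(\Lambda):=\pi(\mu)/\pi(\sigma)\in(0,\infty).$$
*No $W_y$ is almost surely constant. There is a continuous $\psi$, homogeneous of degree zero, such that $\Psi_*=Y_*(\log Y_*-\psi)$ satisfies*
$$E\Psi_*(A_*y)-\Psi_*(y)=\eta_*\nu\,|\Lambda y|^2.\tag{3.3}$$

*Proof.* The map $\xi\mapsto v=A_*y$ sends each half-space $\{\pm\xi^\top\Lambda y>0\}$ diffeomorphically onto $\{v:(y-v)^\top\Lambda y>0\}$. Its inverse is
$$\xi=\pm\frac{y-v}{\sqrt{\eta_*(y-v)^\top\Lambda y}}.$$
Hence $A_*y$ has a density, which is positive and jointly continuous in $(y,v)$ on this set. In particular $W_y$ is not constant, and $\mu(y)>0$ by Jensen's inequality.

By compactness, the density is bounded below on a small ball around $v=0$, uniformly for $y$ on the ellipsoid. So $P$ satisfies Doeblin's condition in one step. Therefore $\pi$ exists and is unique, and $P^j\varphi\to\pi(\varphi)$ uniformly and geometrically for bounded $\varphi$.

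By dominated convergence, $\mu$ is continuous and $P$ preserves continuity. Thus $\psi=-\sum_{j\ge0}P^j(\mu-\nu\sigma)$ is continuous, and $P\psi-\psi=\mu-\nu\sigma$. The left side of (3.3) equals $Y_*(\mu-P\psi+\psi)=\nu Y_*\sigma$. ∎

If $\Lambda=I_k$, then $\eta_*=2/(k+2)$ and both $\mu$ and $\sigma$ are constant. In that case
$$\nu(I_k)=\frac{(k+2)^2}{2k}\,\mu_k,\qquad \mu_k=E[W\log W],\qquad W=\Big|e_1-\frac{2\xi_1\xi}{k+2}\Big|^2.\tag{3.4}$$

### 3.4 A Lyapunov Function

Assume Condition H and let $J\subset\{k+1,\dots,d\}$. Put
$$y=(v_i^\top x)_{i\le k},\quad Q_{\rm h}=Q_{\{1,\dots,k\}},\quad Y=x^\top Q_{\rm h}x,\quad N=N_J,\quad R=Y+N,$$
$$H=G_{\{k+1,\dots,d\}},\qquad S=H-G_J.$$
Note that $G_J\le\lambda_{k+1}N$.

Let $\psi$ be continuous and homogeneous of degree zero on $\mathbb R^k\setminus\{0\}$. Let $f\ge0$ be a $C^2$ function on $\mathbb R$ with $f,f',f''$ bounded. Define
$$F=Y\,f\Big(\frac{\log(R/Y)+\psi(y)}{L}\Big),\qquad V=N+F.\tag{3.5}$$
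Any product with a factor $Y$ is read as zero when $Y=0$. The function $V$ is homogeneous of degree two. The weight it gives to the head depends on how small the head is relative to $R$.

**Proposition 3.** *Let $|g|=1$ and $u=(\log R)/L$.*

*(i) We have $Y\le C$, and $\|Y^+\|_n+\|N^+-N\|_n+\|V^+-V\|_n\le C_n$ for every $n$.*

*(ii) If $S\le1/2$, then $R\ge c$ and $E|F^+-f(u)Y^+|+|F-f(u)Y|\le C/L$. Moreover,*
$$
\begin{aligned}
EV^+-V={}&\frac{\eta\,[m_df(u)+b_d(1-f(u))]-f'(u)Z}{L}-2\eta(1-f(u))H\\
&+2\eta S-\mathcal E+O\Big(\frac1{LR}+\frac1{L^2}\Big),
\end{aligned}\tag{3.6}
$$
*where $|Z|\le C$ and $\mathcal E=\eta(T-\Phi_J)+\eta^2\Xi(Q_J,g)+\eta^2f(u)\Xi(Q_{\rm h},g)\ge0$.*

*(iii) Suppose $m,b$ are finite and $\psi$ is as in Proposition 2. For Bernoulli directions, suppose also that $\max_iB_{ii}\to0$. Along any sequence of points with $H\to0$, we have $Z\to\eta_*\nu$. If also $y\to y_*$, then $|\Lambda y_*|=1$ and $y^+$ converges in law to $A_*y_*$.*

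*Proof.* (i) The head eigenvalues are bounded below, so $Y\le C$. For every index set $J'$ we have $|Q_{J'}x|\le C$ and $\operatorname{tr}Q_{J'}\le C$. Now use (3.2), (A1) and $0\le F\le CY$.

(ii) We have $R\ge(1-S)/\lambda_1\ge c$. For $j=1,2$,
$$Y^+\Big|\log\frac{R^+}R\Big|^j\le C\big(Y^++|R^+-R|\big)\frac{|R^+-R|}{R}.$$
If $R^+\ge R/2$, this follows from $|\log t|^j\le C|t-1|$ for $t\ge1/2$. If $R^+<R/2$, then $Y^+\le R^+$ bounds the left side by $CR\le4C|R^+-R|^2/R$. By (i), the left side has expectation $O(1/R)$.

The argument of $f$ in $F^+$ is
$$u+L^{-1}\big[\log(R^+/R)-\log Y^++\psi(y^+)\big].$$
Put $\Psi=Y(\log Y-\psi(y))$. Taylor's formula and (i) give
$$F^+=f(u)Y^+-\frac{f'(u)}L\Psi^++\mathcal R,\qquad E|\mathcal R|\le C\Big(\frac1{LR}+\frac1{L^2}\Big),$$
$$F=f(u)Y-\frac{f'(u)}L\Psi+O(L^{-2}).$$
By (i), $|\Psi|+E|\Psi^+|\le C$. This proves the first estimate and shows that $Z:=E\Psi^+-\Psi$ is bounded. Proposition 1 gives
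$$EY^+-Y=\eta\Big(\frac{m_d-b_d}L+2H\Big)-\eta^2\Xi(Q_{\rm h},g),$$
$$EN^+-N=\eta\Big(\frac{b_d}L-2H+2S\Big)-\eta(T-\Phi_J)-\eta^2\Xi(Q_J,g).$$
Combining these formulas yields (3.6).

(iii) Passing to subsequences, we may assume $y\to y_*$. Since $\sum_{i\le k}\lambda_i^2y_i^2=1-H$, we have $|\Lambda y_*|=1$. With $U=(v_1,\dots,v_k)$,
$$y^+=y-\eta\,U^\top z\Big(\sum_{i\le k}\lambda_iy_i\,v_i^\top z+z^\top(I-UU^\top)g\Big).$$
The last term in parentheses has variance $H\to0$. Row $i$ of $U$ has squared norm at most $B_{ii}/\lambda_k$. By (A4), $y^+$ converges in law to $A_*y_*$. Part (i) gives uniform integrability, so (3.3) implies $Z\to\eta_*\nu$. ∎

### 3.5 The Stationarity of SSPSA

For $m,b>0$, the logarithmic mean is
$$\mathcal M(m,b)=\Big(\int_0^1\frac{dt}{mt+b(1-t)}\Big)^{-1}=\frac{m-b}{\log m-\log b},$$
with $\mathcal M(b,b)=b$. It is strictly increasing in each argument. Extend it continuously by $\mathcal M=0$ when $m\le0$ or $b=0$.

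Formula (3.6) suggests the differential equation
$$\nu f_0'=mf_0+b(1-f_0),\qquad f_0(0)=0.\tag{3.7}$$
For $m,b>0$, its solution satisfies $f_0'(u)=(b/\nu)e^{(m-b)u/\nu}>0$. By separation of variables, $f_0$ reaches the value $1$ at $u=\nu/\mathcal M(m,b)$.

We first dispose of the case excluded from Proposition 3(iii).

**Proposition 4.** *Assume Condition H with $m<\infty$, and Bernoulli directions. If $\max_jB_{jj}\ge c_0>0$ for all $d$, then SSPSA is $2$-contracting for large $d$.*

*Proof.* Choose $j$ with $B_{jj}\ge c_0$ and put $a=Be_j$. The $j$th coordinate of $g$ is $g_j=a^\top x$. By (A2),
$$
\begin{aligned}
E(g_j^+)^2-g_j^2&=-2\eta g_j\,a^\top g+\eta^2\Big(|a|^2|g|^2+2(a^\top g)^2-2\sum_ia_i^2g_i^2\Big)\\
&\ge\eta^2c_0^2|g|^2-\tfrac12g_j^2-2\eta^2\sum_ia_i^2g_i^2\\
&\ge\eta^2c_0^2|g|^2-C\,\Xi(Q,g).
\end{aligned}
$$
The last step uses $a_i^2\le\lambda_1B_{ii}$ and $\Xi(Q,g)\ge2\sum_iB_{ii}g_i^2$.

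Since $g_j^2\le\lambda_1x^\top Qx$, the form $x^\top Qx-\alpha g_j^2$ is nonnegative for a small fixed $\alpha>0$. By Proposition 1, its expected increment is at most
$$(\eta m_d/L-\alpha\eta^2c_0^2)|g|^2+(\alpha C-\eta^2)\,\Xi(Q,g)\le-c|g|^2$$
if $\alpha$ is small enough. Sum along a trajectory. ∎

**Theorem 2.** *Assume Condition H with $m,b$ finite and*
$$\mathcal M(m,b)<\nu(\Lambda).$$
*For every $p\in(0,2)$, SSPSA is $p$-contracting, and hence stationary, for all large $d$.*

*Proof.* By Proposition 4 and a subsequence argument, we may assume $\max_iB_{ii}\to0$ in the Bernoulli case. Take $\psi$ from Proposition 2.

*Step 1: choice of $f$ and $J$.* Choose $m'>\max(m,0)$ and $b'>b$ with $\mathcal M(m',b')<\nu$. Let $f_0$ solve (3.7) with $(m',b')$. Then $f_0(1+4\delta)<1$ for all small $\delta\in(0,1/2)$. It suffices to prove the theorem for $p=2-\delta/2$ with such a $\delta$.

Let $f(u)=f_0(u+2\delta)$ on $[-\delta,1+2\delta]$. Extend $f$ smoothly to $\mathbb R$, with bounded derivatives and values in a compact subset of $(0,1)$. On $[-\delta,1+2\delta]$,
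$$mf+b(1-f)-\nu f'=(m-m')f+(b-b')(1-f)\le-c.\tag{3.8}$$
Put $\ell=d^{-1-\delta}$ and $J=\{i>k:\lambda_i\ge\ell\}$. Then
$$cR\le V\le R\le C|g|^2/\ell.\tag{3.9}$$

*Step 2: a drift inequality.* We claim that there is $c>0$ such that, for large $d$,
$$E(V^+)^{p/2}-V^{p/2}\le-\frac cL\,V^{p/2-1}\qquad\text{whenever }|g|=1,\ S\le L^{-2}.\tag{3.10}$$
Otherwise, along a subsequence, there are such points with
$$\liminf\ LV^{1-p/2}\big(E(V^+)^{p/2}-V^{p/2}\big)\ge0.\tag{3.11}$$
We may assume that $H$ converges and that $R$ converges in $(0,\infty]$. By (3.9) and $R\ge c$, we have $u\in[-\delta,1+2\delta]$.

Suppose first that $R\to\infty$. If $H$ has a positive limit, the term $-2\eta(1-f(u))H$ dominates in (3.6). If $H\to0$, then $Z\to\eta_*\nu$ and (3.8) applies. In both cases $EV^+-V\le-c/L$. Concavity of $t^{p/2}$ now contradicts (3.11).

Suppose next that $R$ is bounded. Then $u\to0$. Since $\eta\lambda_{k+1}\le T\to0$, we have $G_J\to0$ and $H\to0$. Assume also that $y\to y_*$ and $N\to N_*$. Because $|Q_Jx|^2\le CG_J\to0$ and $\operatorname{tr}Q_J\to0$, formula (3.2) gives $E|N^+-N|\to0$. By Proposition 3,
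$$V\to N_*+f(0)Y_*(y_*),\qquad V^+\to N_*+f(0)Y_*(y_*)W_{y_*}\quad\text{in law},$$
and the moments of $V^+$ are bounded. Here $f(0)Y_*(y_*)>0$, and $W_{y_*}$ is nonconstant with mean one. By strict concavity, $E(V^+)^{p/2}-V^{p/2}$ has a negative limit. This again contradicts (3.11), and (3.10) follows.

If $|g|=1$ and $S>L^{-2}$, Proposition 3(i) gives
$$E(V^+)^{p/2}-V^{p/2}\le E|V^+-V|^{p/2}\le C\le CL^2S^{p/2}.$$
Combining this with (3.9), (3.10) and homogeneity, we obtain for every $x$
$$E(V^+)^{p/2}-V^{p/2}\le-cL^{-1}\ell^{1-p/2}|g|^p+CL^2S^{p/2}.\tag{3.12}$$

*Step 3: the eigenvalues below $\ell$.* Let $\Pi$ be the orthogonal projection onto their eigenvectors. Put $g^{(t)}=BD_tx$ and $S_t=|\Pi g^{(t)}|^2$. The vectors $w_t=(z_tz_t^\top-I)g^{(t)}$ are martingale differences, and
$$\Pi g^{(t)}=\Pi(I-\eta B)^tg^{(0)}-\sum_{j<t}M_{t-1-j}w_j,\qquad M_n=\eta\,\Pi B(I-\eta B)^n.$$
By (A2), the conditional mean of $|M_nw_j|^2$ given the past is at most $3\|M_n\|_F^2|g^{(j)}|^2$. Also $\|M_n\|_F\le\sqrt d\,\min\{\eta\ell,1/(n+1)\}$. Since $p>1$,
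$$\sum_{n\ge0}\|M_n\|_F^p\le Cd^{p/2}\ell^{p-1}.$$

We use a moment bound of the type introduced by von Bahr and Esseen (1965). For vectors $v,w$,
$$|v+w|^p\le|v|^p+p|v|^{p-2}v^\top w+6|w|^p.$$
For $|w|\le|v|$ this follows from concavity of $t^{p/2}$ at $t=|v|^2$. For $|w|>|v|$, use $|v+w|^p\le4|w|^p$ and $p|v|^{p-1}|w|\le2|w|^p$.

Apply this inequality to the martingale terms one at a time, then sum over $t<n$. With $\Sigma_n=\sum_{t<n}E|g^{(t)}|^p$, we get
$$\sum_{t<n}ES_t^{p/2}\le\sum_{t\ge0}|(I-\eta B)^tg^{(0)}|^p+Cd^{p/2}\ell^{p-1}\Sigma_n.$$
The series on the right converges. Summing (3.12) along the trajectory therefore gives
$$cL^{-1}\ell^{1-p/2}\,\Sigma_n\le C_{d,x}+CL^2d^{p/2}\ell^{p-1}\,\Sigma_n,$$
where $C_{d,x}<\infty$ does not depend on $n$. The coefficient of $\Sigma_n$ on the right, divided by that on the left, is
$$CL^3d^{p/2}\ell^{3p/2-2}=CL^3d^{-\delta/2+3\delta^2/4}\to0.$$
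Thus, for large $d$, $\sup_n\Sigma_n<\infty$ for every $x$. ∎

Theorem 2 makes no assumption on how the weight of the bulk is distributed. For the converse we need it to be spread out. Write $\log_-t=\max(-\log t,0)$.

**Condition F.** We have $\lambda_{k+1}\le d^{-1+o(1)}$. For Bernoulli directions, we also have $\max_iB_{ii}=o(1/L)$ and $E\log_-^2|\det A|\le d$.

For a given $B$, the last requirement removes from a bounded range of $\eta$ only a set of measure $O(1/d)$; see (B3).

**Theorem 3.** *Assume Conditions H and F with $m,b>0$. Suppose that either $\max(m,b)=\infty$, or both are finite and*
$$\mathcal M(m,b)>\nu(\Lambda).$$
*Then, for all large $d$, $\gamma>0$ and SSPSA is not stationary.*

*Proof.* Take $J=\{k+1,\dots,d\}$. Then $S=0$ and $R=x^\top Qx$. Since $B\preceq Q\preceq CB$, Condition F and (A2) give $\mathcal E=o(1/L)$ in (3.6).

*Step 1: choice of $f$.* For $\delta\in(0,1/6)$, choose a smooth $h$ with
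$$h=0\text{ on }(-\infty,2\delta],\qquad 0\le h'\le1-\delta,\qquad h=1-5\delta\text{ on }[1-\delta,\infty).$$
This is possible because $(1-\delta)(1-3\delta)>1-5\delta$.

If $m,b$ are finite, let $f_0$ solve (3.7) and take $\delta$ so small that $f_0(1-5\delta)>1$. Put $f=f_0\circ h$ and take $\psi$ from Proposition 2. Then
$$mf+b(1-f)-\nu f'=\nu f_0'(h)(1-h')\ge c.\tag{3.13}$$

If $\max(m,b)=\infty$, put $f=h/(1-5\delta)$ and $\psi=0$. For a constant $c\le\min(m_d,b_d)$,
$$m_df+b_d(1-f)\ge c+\big(\max(m_d,b_d)-c\big)f(1-f).$$
For each $\alpha>0$, the set $\{|f'|\ge\alpha\}$ is compact and $f(1-f)$ is positive on it. Hence $|f'|\le\alpha+C_\alpha f(1-f)$. As $Z$ is bounded, taking $\alpha$ small shows that the numerator of the first term in (3.6) is at least a positive constant for large $d$.

In both cases $f\ge1$ and $f'=0$ on $[1-\delta,\infty)$. If $|g|=1$ and $u<1-\delta$, then $H\le\lambda_{k+1}R=o(1/L)$. On this range, in the finite case, $Z\to\eta_*\nu$ uniformly, so (3.13) applies.

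Put $\tilde V=V+Y/d$. The added term has expected increment $O(1/d)$. Thus (3.6) gives, in both cases,
$$E\tilde V^+-\tilde V\ge c/L\qquad\text{whenever }|g|=1,\ R\ge d^\delta.\tag{3.14}$$

*Step 2: logarithmic growth when $R\ge d^\delta$.* Let $|g|=1$ and $\zeta=\tilde V^+/\tilde V-1$. We have $x^\top Bx/d\le\tilde V\le Cx^\top Bx$. By (B1), (B2) and Condition F, for every value of $R$,
$$E\log_-^2(1+\zeta)\le Cd.\tag{3.15}$$
If $R\ge d^\delta$, then $R/2\le\tilde V\le CR$. Proposition 3(i) gives $\|\zeta\|_n\le C_n/R$. Fix $n\ge4+1/\delta$. Then
$$d\Pr(\zeta<-1/2)\le CdR^{-n}\le CR^{-4}.$$
Use $\log(1+\zeta)\ge\zeta-\zeta^2$ on $\{\zeta\ge-1/2\}$, and the Cauchy–Schwarz inequality with (3.15) on the complement. By (3.14),
$$E\log(1+\zeta)\ge\frac c{LR}-\frac C{R^2}\ge\frac{c}{2LR}.$$

*Step 3: logarithmic growth when $R<d^\delta$.* Here $H\le\lambda_{k+1}d^\delta\to0$, so $Y\ge c$. The argument of $f$ in (3.5) is then below $2\delta$, so $F=0$. With $M=Q_J+Q_{\rm h}/d$, we have $\tilde V=x^\top Mx$ and
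$$\tilde V^+\ge(x^+)^\top Mx^+\ge\tilde V+\frac{\eta^2}2(z^\top g)^2z^\top Mz-\frac{2(z^\top Mx)^2}{z^\top Mz}.$$
Now $c/L\le\operatorname{tr}M\le C$ and $\|M\|\le d^{-1+o(1)}$. Hence $\|M\|_F\le d^{-1/2+o(1)}$ and $|Mx|^2\le d^{-1+o(1)}\tilde V$. By (A1) and (A3), the event
$$\mathcal G=\big\{z^\top Mz\ge\tfrac12\operatorname{tr}M,\ \ (z^\top Mx)^2\le d^{-3/4}\tilde V\big\}$$
has probability at least $1-d^{-2}$. Since $\tilde V\le R<d^\delta$, on $\mathcal G$ we have
$$\zeta\ge\frac{c\,(z^\top g)^2}{Ld^\delta}-d^{-1/2}.$$
By (A2) and the Paley–Zygmund inequality, $\Pr\{(z^\top g)^2\ge1/2\}\ge1/12$. Using (3.15) outside $\mathcal G$, we obtain
$$E\log(1+\zeta)\ge\frac c{Ld^\delta}-Cd^{-1/2}>0.$$

Fix a large $d$. Since $R\le C/\lambda_d$ when $|g|=1$, Steps 2 and 3 give a constant $c_d>0$ with $E\log(\tilde V^+/\tilde V)\ge c_d$ for all $x\ne0$. Therefore $E\log\tilde V(D_tx)\ge\log\tilde V(x)+c_dt$, and $\gamma\ge c_d/2$. Theorem 1 completes the proof. ∎

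We now turn to the main result. For $r\ge1$, let $\mathcal B_d(r)$ be the set of positive definite $d\times d$ matrices with $\lambda_1\le1$ and $\operatorname{tr}B\le r$. Define
$$s_d(r)=\sup\{s_0:\text{SSPSA is stationary for all }B\in\mathcal B_d(r)\text{ and all }0<s<s_0\}.$$
Put $k=\lceil r\rceil$ and $\omega=r-k+1$. Let $\Lambda_r$ be the $k\times k$ matrix $\operatorname{diag}(1,\dots,1,\omega)$. Let $\eta_r\in(0,1)$ solve
$$\Phi^*(\eta):=(k-1)\phi(\eta)+\phi(\omega\eta)=2.$$
Let $\Gamma_r$ be the derivative of $\Phi^*$ at $\eta_r$, and set
$$K_r=\frac1{(1-\omega\eta_r)^2}-1,\qquad \kappa_r=\frac{\nu(\Lambda_r)}{\Gamma_r}\,\min_{t>0}\frac{(t+K_r)\log t}{t-1}.$$
The function being minimized extends continuously to $t=1$, is positive, and tends to infinity at both ends. So the minimum is attained and $\kappa_r>0$.

**Theorem 4.** *For fixed $r\ge1$, and for either Bernoulli or spherical directions,*
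$$s_d(r)=d\Big(\eta_r+\frac{\kappa_r+o(1)}{\log d}\Big)\qquad(d\to\infty).$$
*Moreover, let $0<\kappa<\kappa_r$ and $0<p<2$. For all large $d$, SSPSA is $p$-contracting for every $B\in\mathcal B_d(r)$ and every $0<s\le d(\eta_r+\kappa/\log d)$.*

*Proof.* Write $\nu=\nu(\Lambda_r)$. For $m,b>0$ and $t=m/b$,
$$m+K_rb=\mathcal M(m,b)\,\frac{(t+K_r)\log t}{t-1}\ge\frac{\mathcal M(m,b)}\nu\,\Gamma_r\kappa_r,\tag{3.16}$$
with equality at a minimizing $t$.

*Lower bound.* Suppose the second assertion fails along a subsequence, with $B\in\mathcal B_d(r)$ and $\eta\le\eta_r+\kappa/L$. By Proposition 1, $\Phi\ge2$.

Let $(\lambda_j^*)=(1,\dots,1,\omega,0,\dots,0)$, with $\omega$ in position $k$. Put $\Delta_0=0$ and
$$\Delta_j=\sum_{i\le j}(\lambda_i^*-\lambda_i)\ge0,\qquad a_j=\frac\eta{(1-\eta\lambda_j^*)(1-\eta\lambda_j)}.$$
Then $\phi(\eta\lambda_j^*)-\phi(\eta\lambda_j)=a_j(\lambda_j^*-\lambda_j)$, and $a_j-a_{j+1}\ge\eta^2(\lambda_j^*-\lambda_{j+1}^*)\ge0$. For $k\le n\le d$, summation by parts gives
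$$\Phi^*(\eta)-\sum_{j\le n}\phi(\eta\lambda_j)=\sum_{j<n}\Delta_j(a_j-a_{j+1})+\Delta_na_n.\tag{3.17}$$
Taking $n=d$, we find
$$0\le(\Phi-2)+\eta^2\big[(1-\omega)\Delta_{k-1}+\omega\Delta_k\big]\le\Phi^*(\eta)-2\le\frac{\Gamma_r\kappa+o(1)}L.$$
Hence $\eta\to\eta_r$, $m_d$ is bounded, and $\Delta_k=O(1/L)$. If $\omega<1$, then also $\Delta_{k-1}\to0$. As every $\lambda_i\le1$, it follows that $\lambda_i\to\lambda_i^*$ for $i\le k$.

Let $\tau=\sum_{i>k}\lambda_i$. Then $\tau\le\Delta_k$ and $T=(\eta_r+o(1))\tau$, so $b_d$ is bounded. Along a further subsequence, Condition H holds with head $\Lambda_r$ and finite $m,b\ge0$.

Taking $n=k$ in (3.17) gives $\Phi^*(\eta)-\Phi+T\ge\tau a_k$, where $a_k\to\eta_r(1+K_r)$. Multiply by $L$ and pass to the limit to obtain
$$m+K_rb\le\Gamma_r\kappa<\Gamma_r\kappa_r.$$
Thus $\mathcal M(m,b)<\nu$, by (3.16) if $mb>0$ and trivially otherwise. This contradicts Theorem 2.

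*Upper bound.* Let $\kappa>\kappa_r$. By the equality case of (3.16), there are $m_0,b>0$ with $\mathcal M(m_0,b)=\nu$ and $m_0+K_rb=\Gamma_r\kappa_r$. Put $\tau=b/(\eta_rL)$. Let $B$ have eigenvalues
$$\underbrace{1,\dots,1}_{k-1},\quad\omega-\tau,\quad\underbrace{\tfrac\tau{d-k},\dots,\tfrac\tau{d-k}}_{d-k}.$$
Take the discrete cosine basis, whose entries have modulus at most $\sqrt{2/d}$, as eigenvectors. Then $B\in\mathcal B_d(r)$ and $\max_iB_{ii}\le2r/d$.

By (B3), we can choose $\eta=\eta_r+\kappa/L+O(1/d)$ so that Condition F holds. Taylor expansion shows that Condition H holds with $b_d\to b$ and
$$m_d\to m=\Gamma_r\kappa-K_rb>m_0.$$
Hence $\mathcal M(m,b)>\nu$. By Theorem 3, SSPSA is not stationary for large $d$. ∎

**Remark 1.** For integer $r$, formula (3.4) gives
$$\eta_r=\frac2{r+2},\qquad \kappa_r=\frac{\mu_r}2\,\min_{t>0}\Big(t+\frac{4(r+1)}{r^2}\Big)\frac{\log t}{t-1}.$$
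The matrices $A_t$ depend on $s$ and $B$ only through $sB$, so the case $r=1$ gives (1.1). More generally, when $\operatorname{tr}B\le r\lambda_1$, Theorem 4 replaces Chang's bound $2/\lambda_1$ by $s_d(r)/\lambda_1$, which is larger by a factor of order $d$.

### 3.6 Moments and Ergodicity of SSPSA

Chang's Theorem 5 gives ergodicity on a separate interval of step sizes, which shrinks with $\lambda_d$. The following standard argument shows that no separate restriction on $s$ is needed. It applies to all step sizes shown to be contracting in Theorems 2 and 4. Here constants may depend on $d$, $B$, $s$ and the noise law.

**Proposition 5.** *Suppose SSPSA is $p$-contracting for some $p\in[1,2]$. Then its stationary law is unique, has mean zero, and has a finite $p$th moment. From every starting point $x$, $n^{-1}\sum_{t<n}X_t\to0$ almost surely.*

*If $\epsilon_0$ has a density of bounded variation, the total variation distance from the law of $X_t$ to the stationary law is at most $C(1+|x|)\varrho^t$ for some $\varrho<1$.*

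*Proof.* The series
$$X_t^\circ=\sum_{j\ge0}A_{t-1}\cdots A_{t-j}\,\rho_{t-j-1}\epsilon_{t-j-1}$$
converges in $L^p$, and its terms have mean zero. It is a stationary solution, and it is ergodic because it is a function of an i.i.d. sequence. Also $X_t-X_t^\circ=D_t(x-X_0^\circ)\to0$ almost surely. This proves the first assertions.

Divide $[t/2,t)$ into blocks of $d$ steps, discarding any remainder. The noise in a block starting at time $n$ enters $X_{n+d}$ through a matrix $\Theta$ with columns $A_{n+d-1}\cdots A_{j+1}\rho_j$, for $n\le j<n+d$. Each column is $\rho_j$ plus a combination of later directions in the block. Therefore $\det\Theta=\det(\rho_n,\dots,\rho_{n+d-1})$, which is nonzero with positive probability.

Call a block good if $\|\Theta^{-1}\|\le C$, with $C$ so large that this has positive probability. Condition on all directions and on the noise outside the first good block, which starts at $n$, say. Bounded variation of the density bounds the distance between the conditional laws of $X_{n+d}$ from two starting points $x,x'$ by $C|D_{n+d}(x-x')|$. Later steps cannot increase it. The distance at time $t$ is thus at most
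$$\Pr(\text{no good block})+C|x-x'|\sum_{j\ge t/2}E\|D_j\|.$$
Both terms decay geometrically. Integrate $x'$ against the stationary law. ∎

**Remark 2.** In Theorem 2, suppose $m>0$, and for Bernoulli directions suppose $\max_iB_{ii}=o(1/L)$. For large $d$, Proposition 1 gives $E(x^+)^\top Qx^+\ge x^\top Qx$ for all $x$. The noise adds a positive constant to this expectation at each step. So the stationary law has infinite variance.

For each $\kappa\in(0,\kappa_r)$, this occurs at $\eta=\eta_r+\kappa/L$ for the matrices in the proof of Theorem 4, with $b$ replaced by any positive number below $\Gamma_r\kappa/K_r$. Hence no mean-square condition can give a positive second term in Theorem 4.

## 4 Future Work

Theorem 4 is asymptotic, with $r$ fixed. The compactness argument in Theorem 2 does not say how large $d$ must be, and an explicit error bound would be useful in practice.

The boundary case $\mathcal M(m,b)=\nu$ is not settled here. Nor is the exact threshold for an individual Hessian whose bulk violates Condition F.

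Finally, the objective is quadratic and the noise does not depend on the iterate. A simulated likelihood satisfies these assumptions only approximately, near its maximum.

## Appendix A: Moments of Random Directions

Let $M$ be positive semidefinite. For spherical directions write $z=\sqrt d\,\xi/|\xi|$, where $\xi\sim N(0,I_d)$ and $|\xi|$ is independent of $z$.

**(A1)** *We have $Ezz^\top=I$, and $\Pr(|z^\top v|>t)\le2e^{-t^2/2}$ for unit $v$. Consequently $\|z^\top v\|_n\le C_n|v|$ for all $v$, and $\|z^\top Mz\|_n\le C_n\operatorname{tr}M$.*

For Bernoulli directions the tail bound is Hoeffding's inequality. For spherical directions, $E(|\xi|^2/d)^j\ge1$ shows that the even moments of $z^\top v$ are at most the Gaussian ones. Chernoff's bound then applies. The last estimate follows by diagonalizing $M$.

**(A2)** *We have*
$$E[(z^\top Mz)(z^\top g)^2]=|g|^2\operatorname{tr}M+2g^\top Mg-\Xi(M,g),$$
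*where*
$$\Xi(M,g)=\begin{cases}2\sum_iM_{ii}g_i^2&\text{for Bernoulli directions},\\[4pt] \dfrac2{d+2}\big(|g|^2\operatorname{tr}M+2g^\top Mg\big)&\text{for spherical directions}.\end{cases}$$

Indeed, the Gaussian fourth moments are $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The Bernoulli ones are smaller by $2$ when all four indices agree, and are equal otherwise. The spherical ones are $d/(d+2)$ times the Gaussian ones.

**(A3)** $\|z^\top Mz-\operatorname{tr}M\|_n\le C_n\|M\|_F$.

For a Bernoulli or standard Gaussian vector and any symmetric $M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation larger than $t$ by
$$2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Integration gives the moment bound. For spherical directions, put $M_0=M-(\operatorname{tr}M/d)I$. Then $\xi^\top M_0\xi=(|\xi|^2/d)(z^\top Mz-\operatorname{tr}M)$. Use independence, $E(|\xi|^2/d)^n\ge1$ and $\|M_0\|_F\le\|M\|_F$.

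**(A4)** *Let $U$ be $d\times k$ with orthonormal columns and $k$ fixed. For Bernoulli directions, suppose its largest row norm tends to zero. Then $U^\top z$ converges in law to $N(0,I_k)$.*

This follows from Lindeberg's theorem for Bernoulli directions, and from $|\xi|^2/d\to1$ for spherical ones.

## Appendix B: Properties of Working Matrices

Let $A=I-\eta zz^\top B$, so that $\det A=1-\eta z^\top Bz$.

**(B1)** $(Ax)^\top B(Ax)\ge\min\{1,(\det A)^2\}\,x^\top Bx$.

Indeed, $B^{1/2}AB^{-1/2}$ is symmetric, and its eigenvalues are $1$ and $\det A$.

**(B2)** *For spherical directions with $s\lambda_1\ge2$, we have $E\log_-^2|\det A|\le C(1+\log^2d)$.*

In the eigenbasis of $B$, $\det A=|\xi|^{-2}\sum_i(1-s\lambda_i)\xi_i^2$. The coefficient of $\xi_1^2$ has modulus at least one. Conditionally on the other coordinates, the sum therefore lies in $[-t,t]$ with probability at most $C\sqrt t$. So $\log_-$ of its modulus has a bounded second moment. Finally, $E(\log^+|\xi|^2)^2\le C(1+\log^2d)$.

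**(B3)** *For any $B$ and $\bar\eta>0$, the set of $\eta\in(0,\bar\eta)$ with $E\log_-^2|\det A|>d$ has measure at most $C\bar\eta/d$.*

The function $v\mapsto\log_-^2|1-v|$ is integrable on $(0,\infty)$ and bounded near zero. Its averages over intervals $(0,a)$ are therefore bounded uniformly in $a$. Hence
$$\int_0^{\bar\eta}\log_-^2|1-\eta z^\top Bz|\,d\eta\le C\bar\eta$$
for every $z$. Take expectations and apply Markov's inequality.
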